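# On the Chvátal Rank of Polytopes in the 0/1 Cube Close to Their Integer Hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

The largest Chvátal rank of a polytope $P\subseteq[0,1]^n$ is known to be $\Theta(n^2)$. We ask how much smaller it becomes if $P$ lies within Euclidean distance $\varepsilon$ of its nonempty integer hull. Write $\varepsilon=2^k(2/\sqrt n)^n$. We show that the largest rank is $\Theta((k/\log n)^2)$ for $n^{0.53}\le k\le n\log n$, and that it is $O((k/\log k)^2)$ for all $k\ge\log^3n$. In particular, there is a sharp threshold. For fixed $\rho$ and large $n$, distance at most $(\rho/\sqrt n)^n$ forces rank at most one if $\rho<2$, whereas the largest rank is $\Theta(n^2/\log^2n)$ if $\rho>2$. For every fixed $\beta<1/2$, quadratic rank occurs within distance $n^{-\beta n}$.

**Keywords**

Integer programming, cutting plane, Chvátal rank, Hausdorff distance, geometry of numbers

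# 1 Introduction

Let $P\subseteq\mathbb R^n$ be a polytope and let $P_I=\operatorname{conv}(P\cap\mathbb Z^n)$ be its *integer hull*. If $c\in\mathbb Z^n$ and $cx\le\gamma$ holds on $P$, then the *cutting plane* $cx\le\lfloor\gamma\rfloor$ holds on $P_I$. Imposing all cutting planes gives the *elementary closure* $P'$, and repeating this $t$ times gives $P^{(t)}$. The *Chvátal rank* $\operatorname{rk}(P)$ is the first $t$ with $P^{(t)}=P_I$ [Chv73].

Bockmayr and Eisenbrand [BE97] proved that polytopes in the 0/1 cube have rank $O(n^3\log n)$. Eisenbrand and Schulz [ES03] lowered this to $O(n^2\log n)$. Rothvoß and Sanità [RS17] found polytopes of rank $\Omega(n^2)$, and Del Pia [Del26] recently proved the matching upper bound. Bounds in terms of the set $P\cap\mathbb Z^n$ are given in [BFHW18].

The proof in [BE97] measures progress by the height of $P$ above a facet of $P_I$. Each stage halves a bound on this height, and Hadamard's inequality limits the number of stages. This raises the question of how many iterations can still be needed when $P$ is already very close to $P_I$. The example of [RS17] does not answer it. Its critical inequality has coefficients $2^{O(n)}$, so it becomes a cutting plane at distance $2^{-O(n)}$. Hadamard's inequality takes effect only near $n^{-n/2}$.

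For $P_I\neq\emptyset$, let
$$d(P)=\max_{x\in P}\,\min_{y\in P_I}\|x-y\|,$$
and let $R(n,\varepsilon)$ be the largest rank of a polytope $P\subseteq[0,1]^n$ with $P_I\ne\emptyset$ and $d(P)\le\varepsilon$. Put
$$\eta_n=(2/\sqrt n)^n .$$
Our main result is that
$$R(n,2^k\eta_n)=\Theta\big((k/\log n)^2\big)\qquad\text{for } n^{0.53}\le k\le n\log n .$$
At the upper end of this range the distance is unrestricted, and one recovers $\Theta(n^2)$. For $k<-1-\frac12\log n$ the rank is at most one. So as the constant $\rho$ passes $2$, the largest rank within distance $(\rho/\sqrt n)^n$ jumps from at most one to order $n^2/\log^2n$.

The upper bound holds in the form $O((k/\log k)^2)$ for all $k\ge\log^3n$, with no additive term depending on $n$. For $\log^3n\le k<n^{0.53}$, our lower bound requires a prime in a certain short interval below $n$. This suffices to show that the upper bound is tight for $k=n^\alpha$ in infinitely many dimensions, for every fixed $0<\alpha\le1$.

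Sect. 2 collects the results that we quote and introduces an auxiliary closure, which serves for both bounds. Sect. 3 treats distances below the threshold. In Sect. 4 we prove the lower bound. The idea is that a very flat 0/1 simplex turns any polytope into one that is extremely close to its integer hull, while essentially preserving the rank. Sect. 5 contains the upper bound for rational polytopes. There, an inequality that is not obtained in the first iteration is almost extremal for Hadamard's inequality. By the reverse Minkowski theorem, approximating its normal vector is then essentially a problem in dimension $O(k/\log k)$. Sect. 6 removes the rationality assumption and combines the bounds.

# 2 Preliminaries

We write $vw$ for the scalar product, $\|v\|$ for the Euclidean norm, and $\log$ for the logarithm to base 2. The symbols $(cx=\delta)$ and $(cx\le\delta)$ denote the corresponding subsets of $\mathbb R^n$. An inequality $vx\le\beta$ is *integral* if $v$ and $\beta$ are. Implied constants are absolute unless stated otherwise, and "large" means larger than an absolute constant.

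The elementary closure is monotone under inclusion and commutes with the reflections $x_i\mapsto1-x_i$. We put $\emptyset'=\emptyset$.

**1. Lemma** ([Sch86, Ch. 23]) *If $P$ is a rational polytope, then so is $P'$, and $F'=P'\cap F$ for every face $F$ of $P$.*

**2. Theorem** *(a)* ([RS17]) *For every large $m$ there is a rational polytope $Q\subseteq[0,1]^m$ with $Q_I\neq\emptyset$ and $\operatorname{rk}(Q)=\Omega(m^2)$.*

*(b)* ([Del26]) *Every polytope in $[0,1]^n$ has rank $O(n^2)$.*

Lattices and sublattices may have any rank. Determinants and duals are taken in the linear span, and $\det\{0\}=1$. If $c\in\mathbb Z^n$ and $\gcd(c)=1$, then $\mathbb Z^n\cap(cx=0)$ has determinant $\|c\|$. We need the reverse Minkowski theorem of Regev and Stephens-Davidowitz, and a result on primes.

**3. Theorem** ([RSD24]) *Let $\Lambda\subseteq\mathbb R^n$ be a lattice all of whose sublattices have determinant at least $1$. Then $\sum_{y\in\Lambda}\exp(-\pi t^2\|y\|^2)\le 3/2$ for $t=10(\log n+2)$.*

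**4. Theorem** ([BHP01]) *For large $x$, the interval $[x-x^{0.525},x]$ contains a prime.*

The following closure lowers right-hand sides by one unit at a time.

**5. Definition** *Let $P\subseteq[0,1]^n$ be a polytope and let $K$ be a convex set with $P_I\subseteq K\subseteq P$. The* unit closures of $P$ towards $K$ *are defined as follows. Put $P^{[0]}=P$. Obtain $P^{[j+1]}$ from $P^{[j]}$ by imposing every integral inequality $vx\le\beta$ that is valid for $K$ and for which $vx\le\beta+1$ is valid for $P^{[j]}$.*

For an integral inequality $vx\le\beta$ valid for $K$ and an integer $i\ge0$, the definition gives
$$vx\le\beta+i\ \text{ on }P^{[j]}\quad\Longrightarrow\quad vx\le\beta\ \text{ on }P^{[j+i]}.\tag{1}$$

The next lemma adapts the argument of [ES03] that closes one unit of gap in two iterations. We combine it with the halving argument that bounds the rank of a decision tree by the logarithm of its size [EH89].

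**6. Lemma** *In Definition 5, let $P$ be rational. Let $X\subseteq\{0,1\}^n$ be such that $P\cap G\subseteq K$ for every face $G$ of the cube with $G\cap X=\emptyset$. If $\ell\ge0$ is an integer with $|X|<2^\ell$, then $P^{(\ell+2j)}\subseteq P^{[j]}$ for all $j\ge0$.*

**Proof:** For a face $G$ of the cube, let $\ell(G)$ be the least integer $l\ge0$ with $|X\cap G|<2^l$. We show by induction on $j$ that
$$P^{(\ell(G)+2j)}\cap G\subseteq P^{[j]}\qquad\text{for all }G.\tag{2}$$
This is clear for $j=0$. Let $j\ge1$, and let $vx\le\beta$ be imposed in passing from $P^{[j-1]}$ to $P^{[j]}$. We claim that
$$vx<\beta+1\quad\text{on }P^{(\ell(G)+2j-1)}\cap G.\tag{3}$$
The set in (3) is a face of $P^{(\ell(G)+2j-1)}$. Hence (3) and Lemma 1 give $vx\le\beta$ on $P^{(\ell(G)+2j)}\cap G$, and (2) follows.

We prove (3) by induction on $\dim G$. If $G$ is a vertex or $\ell(G)=0$, then $P\cap G\subseteq K$ and (3) holds. Otherwise put $l=\ell(G)$. Choose opposite facets $G_0,G_1$ of $G$ with $|X\cap G_0|\le|X\cap G_1|$. Then $\ell(G_0)\le l-1$ and $\ell(G_1)\le l$.

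By (2) for $j-1$, the set
$$F=P^{(l+2j-2)}\cap G\cap(vx=\beta+1)$$
is a face of $P^{(l+2j-2)}$. By (3) for $G_0$, it does not meet $G_0$. Rounding the coordinate that distinguishes $G_0$ from $G_1$ gives $F'\subseteq G_1$. Since $F'=F\cap P^{(l+2j-1)}$, statement (3) for $G_1$ shows that this set is empty. This proves (3) for $G$. ∎

# 3 Polytopes below the threshold

We begin with the usual form of Hadamard's inequality for 0/1 vectors.

**7. Lemma** *The parallelepiped spanned by $q_1,\dots,q_r\in\{0,1\}^n$ has $r$-dimensional volume at most $(r+1)(\sqrt n/2)^r$.*

**Proof:** Write $q_i=h+y_i$ with $h=(\frac12,\dots,\frac12)$, so that $\|h\|=\|y_i\|=\sqrt n/2$. In the expansion of $q_1\wedge\dots\wedge q_r$, only the $r+1$ terms containing $h$ at most once can be nonzero. Each has norm at most $(\sqrt n/2)^r$. ∎

Call an integral inequality $cx\le\delta$ *spanned* if $\gcd(c)=1$ and $(cx=\delta)$ is the affine hull of a set of 0/1 points. The next lemma is well known; compare [BE97, Proposition 10] and [BFHW18, Sect. 1].

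**8. Lemma** *Every nonempty 0/1 polytope is the solution set of finitely many spanned inequalities. Every spanned inequality satisfies $\|c\|\le2\sqrt n/\eta_n$.*

**Proof:** The facet-defining inequalities of a full-dimensional 0/1 polytope are spanned after scaling. Any other nonempty 0/1 polytope is a face of a full-dimensional one, obtained by repeatedly adding a 0/1 point outside the affine hull. It is therefore described by the facet inequalities of the larger polytope and the reverses of some of them.

For the bound, reflect so that $0\in(cx=\delta)$. Then $\mathbb Z^n\cap(cx=0)$ contains $n-1$ independent 0/1 vectors. Lemma 7 gives $\|c\|\le n(\sqrt n/2)^{n-1}=2\sqrt n/\eta_n$. ∎

**9. Proposition** *If $P\subseteq[0,1]^n$ is a polytope with $P_I\ne\emptyset$ and $d(P)<\eta_n/(2\sqrt n)$, then $P'=P_I$.*

**Proof:** If $cx\le\delta$ is spanned and valid for $P_I$, then $cx\le\delta+d(P)\|c\|<\delta+1$ on $P$. So $cx\le\delta$ is a cutting plane. ∎

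# 4 Polytopes of large rank close to their integer hull

## 4.1 A transfer construction

**10. Proposition** *Let $A$ and $B$ be complementary nonempty faces of a full-dimensional 0/1 simplex in $\mathbb R^N$, and let $a\in A$ and $b\in B$ be rational. Let $Q\subseteq[0,1]^m$ be a rational polytope with $Q_I\neq\emptyset$. Then*
$$P=\operatorname{conv}\big((A\times Q_I)\ \cup\ (B\times[0,1]^m)\ \cup\ (\{a\}\times Q)\big)\subseteq[0,1]^{N+m}$$
*has a full-dimensional integer hull, and*
$$d(P)\le\|a-b\|,\qquad \operatorname{rk}(P)\ge\frac{\operatorname{rk}(Q)-m-1}{4}.$$

**Proof:** A 0/1 point of $P$ is extreme in the cube, so it lies in one of the three generating sets. If it lies in the third, it also lies in the first. Hence
$$P_I=\operatorname{conv}\big((A\times Q_I)\cup(B\times[0,1]^m)\big).$$
This polytope projects onto the simplex and has a full cube as a fibre, so it is full-dimensional. Each point $(a,y)$ with $y\in Q$ has distance $\|a-b\|$ from $(b,y)\in P_I$. The distance to $P_I$ is a convex function, so $d(P)\le\|a-b\|$.

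Let $Q^{[j]}$ be the unit closures of $Q$ towards $Q_I$. We show by induction that
$$\{a\}\times Q^{[2j]}\subseteq P^{(j)}.\tag{4}$$
The case $j=0$ is clear. Assume (4), and let $ux+vy\le\gamma$ be a cutting plane of $P^{(j)}$. It is integral and valid for $P_I$, and $ux+vy<\gamma+1$ holds on $P^{(j)}$. Put $\beta=\gamma-\lceil ua\rceil$.

Some vertex $x$ of $A$ has $ux\ge ua$, and thus $ux\ge\lceil ua\rceil$. Since $\{x\}\times Q_I\subseteq P_I$, the inequality $vy\le\beta$ is valid for $Q_I$. By (4), we have $vy<\gamma+1-ua<\beta+2$ on $Q^{[2j]}$. So (1) gives $vy\le\beta$ on $Q^{[2j+2]}$. Therefore $\{a\}\times Q^{[2j+2]}$ satisfies the cutting plane, which completes the induction.

Now let $r=\operatorname{rk}(P)$. Since $A$ is a face of the simplex disjoint from $B$, every point $(a,y)\in P_I$ has $y\in Q_I$. So (4) gives $Q^{[2r]}\subseteq Q_I$. Lemma 6 with $X=\{0,1\}^m$ yields $\operatorname{rk}(Q)\le m+1+4r$. ∎

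## 4.2 Flat simplices

To apply Proposition 10 we need a simplex with two very close faces. Such distances are studied in [DOPP24]. Building on [Hås94], Alon and Vũ [AV97] constructed 0/1 simplices of height at most $2^{N+o(N)}\eta_N$ in every dimension $N$. That precision does not locate the threshold, so we construct the simplices we need from a perturbation of Paley's matrices [Pal33].

**11. Lemma** *For every large prime $p$ there are $H\in\{0,1\}^{p\times p}$ and $H_1\in\{0,1\}^{p\times3}$ such that $|\det H|\ge1/\eta_p$ and the columns of $[H\mid H_1]$ generate $\mathbb Z^p$.*

**Proof:** Index the unit vectors $e_i$ modulo $p$, and let $Z$ be the shift $e_i\mapsto e_{i+1}$. Let $\chi$ be the Legendre symbol and $\zeta$ a primitive $p$-th root of unity. Put
$$T=\sum_{\chi(r)=1}Z^r,\qquad H=T-Z,\qquad H_1=[e_0\mid e_1\mid\mathbf 1].$$
Since $\chi(1)=1$, the matrix $H$ has entries 0 and 1.

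By the evaluation of the quadratic Gauss sum, the numbers $\theta_\pm=\sum_{\chi(j)=\pm1}\zeta^j$ are the roots of $\theta^2+\theta=\nu$, where $\nu=(\chi(-1)p-1)/4\in\mathbb Z$. On the eigenvector of $Z$ with eigenvalue $\zeta^j\ne1$, the matrix $T$ has eigenvalue $\theta_{\chi(j)}$. So the integral circulant $T^2+T-\nu I$ is an integral multiple $\nu'J$ of the all-ones matrix. It follows that
$$H(T+Z+I)e_i=\nu e_i+\nu'\mathbf 1-e_{i+1}-e_{i+2}.$$
By induction, the lattice generated by $[H\mid H_1]$ contains all $e_i$.

Multiplying the eigenvalues of $H$ gives
$$|\det H|=\frac{p-3}{2}\,|\nu|^{(p-1)/2}\prod_{j\ne0}\big|1-\zeta^j/\theta_{\chi(j)}\big| .$$
We have $|\theta_\pm|\ge(\sqrt p-1)/2$, and $\ln|1-w|\ge-\operatorname{Re}w-|w|^2$ for $|w|\le\frac12$. The numbers $\zeta^j/\theta_{\chi(j)}$ sum to $2$, and their squared moduli sum to $O(1)$. So the last product is $\Omega(1)$. With $|\nu|\ge(p-1)/4$ we get $|\det H|=\Omega(\sqrt p\,(p/4)^{p/2})$, which exceeds $1/\eta_p$ for large $p$. ∎

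**12. Lemma** *For every large prime $p$ there is a full-dimensional 0/1 simplex in some dimension $N=p+O(\log p)$ with complementary faces $A,B$ and rational points $a\in A$, $b\in B$ such that $\|a-b\|\le\eta_p$.*

**Proof:** Take $H,H_1$ from Lemma 11, put $D=|\det H|$, and consider the system
$$Hz+H_1y=0,\qquad z\in\mathbb R^p,\ y\in\mathbb R^3.\tag{5}$$
Its solutions are parametrized by $y$. The integral solutions correspond to the kernel of the surjection $\mathbb Z^3\to\mathbb Z^p/H\mathbb Z^p$ induced by $H_1$. This kernel is a lattice of determinant $D$.

Restrict the integral linear forms $\lambda z+\lambda'y$ to the solution space. We obtain a lattice of rational forms in $y$ that contains $y_1,y_2,y_3$. A solution is integral exactly when all these forms take integral values on it. So this lattice is dual to the previous one and has determinant $1/D$. By the Hermite normal form it contains forms
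$$f_1=\alpha_1y_1,\qquad f_2=\alpha_2y_2-\beta_1y_1,\qquad f_3=\alpha_3y_3-\beta_2y_2-\beta_3y_1$$
with $0<\alpha_i\le1$ and $\alpha_1\alpha_2\alpha_3=1/D$. After adding integral multiples of $y_1$ and $y_2$, we may assume $1\le\beta_i<2$. The equations $f_1=1$, $f_2=f_3=0$ then have a unique solution, and it satisfies $y_3\ge D$.

Represent $f_i$ by an integral form $\lambda z+\lambda'y$, and write $\lambda=\mu H$. By subtracting integral multiples of the equations (5), we can achieve $\mu\in[0,1)^p$. The coefficient vector of $f_i$ is $\lambda'-\mu H_1$. Hence all entries of $\lambda$ and $\lambda'$ are at most $p+2$ in absolute value.

We now extend (5) in steps. Each step introduces a new unknown $w$ and an equation $w+\Sigma=0$, where $\Sigma$ is a sum of distinct earlier unknowns. A constant number of steps produces the sum of a set of unknowns, the double of an unknown, or the difference of two unknowns. Apply Horner's rule to the binary expansions of the positive and negative parts of $(\lambda,\lambda')$. After $O(\log p)$ steps, we have unknowns $w_1,w_2,w_3$ that equal $f_1,f_2,f_3$ on every solution. Finally add the equations $w_1=1$, $w_2=0$, $w_3=0$.

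The result is a square system $M\xi=e$ of order $N=p+O(\log p)$, where $M$ is a 0/1 matrix and $e$ is a unit vector. It has a unique solution, and $\|\xi\|_\infty\ge D$. Thus $M$ is nonsingular, and its columns $q_1,\dots,q_N$ together with $q_0=0$ span a simplex.

Put $\xi_0=-\sum_{i\ge1}\xi_i$ and $\sigma=\sum_{\xi_i>0}\xi_i=\sum_{\xi_i<0}|\xi_i|\ge D$. Let $A$ be the face spanned by the $q_i$ with $\xi_i>0$, and $B$ the complementary face. The points
$$a=\frac1\sigma\sum_{\xi_i>0}\xi_iq_i\in A,\qquad b=\frac1\sigma\sum_{\xi_i<0}|\xi_i|q_i\in B$$
satisfy $\|a-b\|=\|e\|/\sigma\le1/D\le\eta_p$. ∎

## 4.3 The lower bound

**13. Theorem** *Let $n$ be large and $\log^3n\le k\le n\log n$. Suppose that there is a prime $p$ with*
$$\frac{k}{4\log n}\le n-p\le\frac{k}{2\log n}.\tag{6}$$
*Then there is a rational polytope $P\subseteq[0,1]^n$ with full-dimensional integer hull, $d(P)\le2^k\eta_n$, and $\operatorname{rk}(P)=\Omega((k/\log n)^2)$. Such a prime exists whenever $k\ge n^{0.53}$.*

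**Proof:** We have $p\ge n/2$. Take the simplex of Lemma 12 and put $m=n-N$. Then
$$m\ge \frac{k}{4\log n}-O(\log n)\ge\frac{k}{5\log n}.$$
Apply Proposition 10 with the polytope $Q$ of Theorem 2(a). This gives $\operatorname{rk}(P)=\Omega(m^2)$ and $d(P)\le\eta_p$. The function $\frac x2\log x-x$ has derivative at most $\frac12\log n$ on $[p,n]$. Hence $\log(\eta_p/\eta_n)\le\frac12(n-p)\log n\le k$.

The last assertion follows from Theorem 4 with $x=n-k/(4\log n)$. ∎

# 5 Rational polytopes above the threshold

In Sects. 5.1 and 5.2 we assume that $n$ is large and that
$$k\ge\log^3n,\qquad \varepsilon=2^k\eta_n\le1/n .$$
In particular $k\le n\log n$. We fix a spanned inequality $cx\le0$ such that $g=\varepsilon\|c\|\ge1$, and we define
$$\Gamma=n^2g,\qquad X=\{x\in\{0,1\}^n : |cx|\le\Gamma\},\qquad \|e\|_X=\max\Big\{\|e\|,\ \max_{x\in X}|ex|\Big\}.$$
Note that $\|\cdot\|_X$ is a norm and $\|e\|_X\le\|e\|_1$.

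## 5.1 A reduction of the dimension

The next proposition says that few 0/1 points lie near the hyperplane. It also provides a subspace of small codimension in which vectors can be rounded with little effect on these points. The estimate (9) in its proof is a standard property of discrete Gaussians; see, for example, [MP12].

**14. Proposition** *There are a rational subspace $U\subseteq\mathbb R^n$ of codimension $m=O(k/\log k)$ and a number $\omega\ge1$ with $\omega=O(k^{11/12})$ such that*

*(a) $\log|X|\le m+6\omega$;*

*(b) every $u\in U$ can be written as $u=z+\sigma c+e$ with $z\in\mathbb Z^n$, $|\sigma|\le2\omega/\Gamma$ and $\|e\|_X\le4\omega$.*

**Proof:** Let $x^\perp$ be the orthogonal projection of $x$ onto $(cx=0)$. Consider the symmetric linear map
$$\Phi x=x^\perp+\frac{cx}{\Gamma}\,\frac{c}{\|c\|}$$
and the lattice $\Lambda=\Phi\mathbb Z^n$. Then $\det\Lambda=\|c\|/\Gamma=1/(n^2\varepsilon)$, and $\|\Phi x\|^2\le n+1$ for $x\in X$.

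Put $\theta=2k^{1/8}/\sqrt n$. Choose a sublattice $W\subseteq\Lambda$ that minimizes $\theta^{\dim W}\det W$, and let $m=\dim W$. A minimizer exists because only finitely many sublattices have determinant below a given bound. It satisfies $W=\Lambda\cap\operatorname{span}W$. Comparison with $\{0\}$ gives $\det W\le\theta^{-m}$.

We claim that
$$\det\Lambda\le n(\sqrt n/2)^{n-m}\det W.\tag{7}$$
Let $q_1,\dots,q_{n-1}$ be 0/1 vectors that form a basis of $(cx=0)$. They are fixed by $\Phi$, so they lie in $\Lambda$. There are two cases.

Case 1: $W\not\subseteq(cx=0)$. Then $m\ge1$, and $W$ together with $n-m$ suitable $q_i$ generates a sublattice of full rank. So (7) follows from Lemma 7.

Case 2: $W\subseteq(cx=0)$. Then $W$ together with $n-1-m$ suitable $q_i$ generates a sublattice of full rank in $\mathbb Z^n\cap(cx=0)$. Lemma 7 gives $\|c\|\le n(\sqrt n/2)^{n-1-m}\det W$. Since $\det\Lambda\le\|c\|$, we again get (7).

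Substituting into (7) yields $k^{m/8}\le n^32^k$. Hence $m=O(k/\log k)$.

Let $V$ be the orthogonal complement of $W$, let $\Pi$ be the orthogonal projection onto $V$, and put $\bar\Lambda=\Pi\Lambda$. A sublattice of $\bar\Lambda$ with rank $j$ and determinant $D$ has a preimage in $\Lambda$ with rank $m+j$ and determinant $D\det W$. The choice of $W$ implies $\theta^jD\ge1$. So Theorem 3 applies to $\theta\bar\Lambda$. With $s=10(\log n+2)\theta$ it gives
$$\sum_{y\in\bar\Lambda}\exp(-\pi s^2\|y\|^2)\le\tfrac32.\tag{8}$$
Put $\omega=s^2(n+1)$. Then $\omega\ge\log n$ and $\omega=O(k^{1/4}\log^2n)=O(k^{11/12})$.

By (8), the set $Y=\{y\in\bar\Lambda:\|y\|^2\le n+1\}$ has at most $\frac32\exp(\pi\omega)$ elements. The map $\Pi\Phi$ sends $X$ into $Y$. Its fibres are affine spaces of dimension $m$, so each contains at most $2^m$ points of $\{0,1\}^n$. This proves (a).

For (b), let $U=\Phi V$. This is the orthogonal complement of $\Phi^{-1}W\subseteq\mathbb Z^n$, so it is rational and has codimension $m$. For $v\in V$, Poisson summation gives
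$$\psi(v):=\sum_{w\in v+\bar\Lambda^*}\exp(-\pi\|w\|^2/s^2)=s^{n-m}\det\bar\Lambda\sum_{y\in\bar\Lambda}\exp(-\pi s^2\|y\|^2)\cos(2\pi vy).$$
By (8), the last sum lies in $[\frac12,\frac32]$. So any two values of $\psi$ differ by a factor of at most 3.

Given $u=\Phi v\in U$, choose $w\in v+\bar\Lambda^*$ at random, with probability proportional to $\exp(-\pi\|w\|^2/s^2)$. Completing the square shows, for every $y\in V$, that
$$\mathbb E\exp(2\pi wy)=\exp(\pi s^2\|y\|^2)\,\frac{\psi(v-s^2y)}{\psi(v)}\le3\exp(\pi s^2\|y\|^2).\tag{9}$$
Let $Y^+$ consist of $Y$ and the vectors $\pm\sqrt n\,b$, where $b$ runs through an orthonormal basis of $V$. Then $|Y^+|\le4\exp(\pi\omega)$, and (9) gives
$$\mathbb E\sum_{y\in Y^+}\exp(2\pi wy)\le12\exp(2\pi\omega)\le\exp(4\pi\omega).$$
Since $Y^+$ is symmetric, some $w$ satisfies $|wy|\le2\omega$ for all $y\in Y^+$. For this $w$ we have $\|w\|\le2\omega$, and $|(\Phi w)x|=|w(\Pi\Phi x)|\le2\omega$ for all $x\in X$.

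Put $z=\Phi(v-w)$. For $x\in\mathbb Z^n$ we have $zx=(v-w)(\Pi\Phi x)\in\mathbb Z$, so $z\in\mathbb Z^n$. Finally write $\Phi w=\sigma c+e$ with $e=w^\perp$. Then $|\sigma|\le\|w\|/\Gamma\le2\omega/\Gamma$ and $\|e\|\le2\omega$. For $x\in X$ we get $|ex|\le2\omega+|\sigma|\Gamma\le4\omega$. ∎

## 5.2 Approximating the normal vector

As in [BE97], we approach $c$ through integral vectors of geometrically growing length. The idea of choosing each scale freely within a window is due to Del Pia [Del26]. We use it modulo the subspace $U$.

**15. Lemma** *Let $U\subseteq\mathbb R^n$ be a rational subspace of codimension $m$, and let $\phi(y)$ be the $l_1$-distance from $y$ to $\mathbb Z^n+U$. Put*
$$a_t=\min\{\phi(\tau c):\tfrac23\,4^{-t}\le\tau\le\tfrac43\,4^{-t}\}.$$
*Then $a_t\le m/2$ for all $t$, and $a_1+\dots+a_L\le2m^2$ for all $L$.*

**Proof:** We may assume $m\ge1$. There is a set of $n-m$ coordinates onto which $U$ projects surjectively. Given $y$, clear these coordinates by subtracting a vector of $U$, and round the others. This shows $\phi(y)\le m/2$.

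Let $s>0$, and suppose that $y_1,\dots,y_r$ satisfy $\phi(y_i-y_j)>s$ for $i\ne j$. Give $\mathbb R^n/U$ the quotient of the $l_1$-norm. After integral translations, the images of the $y_i$ lie in the ball of radius $m/2$ about the origin, and the balls of radius $s/2$ around them are disjoint. Comparing volumes gives $r\le(1+m/s)^m$.

Let $I_s=\{t\in\{1,\dots,L\}:a_t>s\}$. For $J\subseteq I_s$ put $\tau_J=\sum_{t\in J}4^{-t}$. If $t$ is the smallest index at which $J$ and $J'$ differ, then $\frac234^{-t}\le|\tau_J-\tau_{J'}|\le\frac434^{-t}$. Hence $\phi(\tau_Jc-\tau_{J'}c)>s$. It follows that $|I_s|\le m\log(1+m/s)$, and
$$\sum_{t=1}^La_t=\int_0^m|I_s|\,ds\le m^2\int_0^1\log(1+1/x)\,dx=2m^2.\qquad∎$$

**16. Lemma** *Let $L\ge0$ be the integer with $g\le4^L<4g$. For $t=0,\dots,L$ there are $v_t\in\mathbb Z^n$, real numbers $\tau_t$ and integers $E_t$, with $v_0=c$, $\tau_0=1$ and $E_0=0$, such that*
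$$\tfrac12\,4^{-t}\le\tau_t\le\tfrac32\,4^{-t},\qquad\|v_t-\tau_tc\|_X\le E_t\le n,\qquad\sum_{t=0}^LE_t=O\big((k/\log k)^2\big).$$

**Proof:** Take $U,m,\omega$ from Proposition 14. Since $k\le n\log n$, we have $\omega=o(n)$.

For $1\le t\le L$, let $\tau$ attain the minimum $a_t$ of Lemma 15. Write $\tau c=z'+u+e'$ with $z'\in\mathbb Z^n$, $u\in U$ and $\|e'\|_1=a_t$. Decompose $u=z+\sigma c+e$ as in Proposition 14(b), and put
$$v_t=z+z',\qquad\tau_t=\tau-\sigma,\qquad E_t=\lceil a_t+4\omega\rceil .$$
Then $\|v_t-\tau_tc\|_X=\|e+e'\|_X\le E_t$, and $E_t\le n/2+4\omega+1\le n$. Also $|\sigma|\le2\omega/(n^2g)\le1/(24g)\le4^{-t}/6$, which gives the bounds on $\tau_t$.

Lemma 8 gives $g\le2^{k+1}\sqrt n$, so $L=O(k)$. Therefore
$$\sum_t E_t\le2m^2+L(4\omega+1)=O\big((k/\log k)^2+k^{23/12}\big)=O\big((k/\log k)^2\big).\qquad∎$$

## 5.3 The upper bound

**17. Theorem** *Let $n$ be large and $k\ge\log^3n$. Every rational polytope $P\subseteq[0,1]^n$ with $P_I\ne\emptyset$ and $d(P)\le2^k\eta_n$ has rank $O((k/\log k)^2)$.*

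**Proof:** Put $\varepsilon=2^k\eta_n$. If $\varepsilon>1/n$, then $k/\log k=\Omega(n)$ and Theorem 2(b) applies. So let $\varepsilon\le1/n$.

By Lemma 8, it suffices to derive each spanned inequality valid for $P_I$ within the stated number of iterations. After reflections it reads $cx\le0$. On $P$ we have $cx\le g=\varepsilon\|c\|$. If $g<1$, one iteration suffices. Otherwise we are in the setting of Sects. 5.1 and 5.2. Let $P^{[j]}$ be the unit closures of $P$ towards $K=P\cap(cx\le0)$.

We first check that $X$ satisfies the hypothesis of Lemma 6. Let $G$ be a face of the cube with $G\cap X=\emptyset$. The $l_1$-distance $f$ to $G$ is an affine function on the cube. Every 0/1 point $y\in P$ satisfies
$$cy\le\Gamma(f(y)-1),$$
since $cy<-\Gamma$ if $y\in G$, and $f(y)\ge1$ otherwise. So this inequality holds on $P_I$. For $x\in P\cap G$, choose $y\in P_I$ with $\|x-y\|\le\varepsilon$. Then $f(y)\le\sqrt n\,\varepsilon\le\frac12$, and $cx\le g-\Gamma/2\le0$. Hence $P\cap G\subseteq K$.

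Next we compare $v_tx$ with $\tau_tcx$ on $P$. For every $e\in\mathbb R^n$ and every 0/1 point $y\in P$,
$$|ey|\le\|e\|_X\,(1-\sqrt n\,cy/\Gamma).$$
Indeed, the first summand suffices if $y\in X$, and the second suffices if $cy<-\Gamma$. By convexity the inequality holds on $P_I$. Approximating $x\in P$ by a point of $P_I$ gives
$$|ex|\le\|e\|_X\big(1+\varepsilon+\sqrt n\,(|cx|+g)/\Gamma\big)\le\|e\|_X\big(2+\sqrt n\,|cx|/\Gamma\big).$$
Apply this to $e=v_t-\tau_tc$ from Lemma 16. Since $\tau_t\ge1/(8g)$, we have $E_t\sqrt n/\Gamma\le1/(\sqrt n\,g)\le\tau_t/2$. Thus
$$|v_tx-\tau_tcx|\le2E_t+\tfrac12\tau_t|cx|\qquad\text{for }x\in P .$$
For $x\in P$ and $\Delta\ge0$, this yields two implications:
$$cx\le\Delta\ \Longrightarrow\ v_tx\le2E_t+\tfrac32\tau_t\Delta,\tag{10}$$
$$v_tx\le2E_t\ \Longrightarrow\ cx\le8E_t/\tau_t.\tag{11}$$

By (10) with $\Delta=0$, the integral inequalities $v_tx\le2E_t$ are valid for $K$. We derive them in the order $t=L,\dots,0$. By (10) with $\Delta=g$, we have $v_Lx\le2E_L+3$ on $P$. So $v_Lx\le2E_L$ holds on $P^{[3]}$ by (1).

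Suppose that $t\ge1$ and that $v_tx\le2E_t$ holds on $P^{[j]}$. Since $\tau_{t-1}/\tau_t\le12$, implications (11) and (10) give
$$v_{t-1}x\le2E_{t-1}+144E_t\quad\text{on }P^{[j]}.$$
By (1), the inequality $v_{t-1}x\le2E_{t-1}$ holds on $P^{[j+144E_t]}$.

For $t=0$ the derived inequality is $cx\le0$. It therefore holds on $P^{[j]}$ for $j=3+144\sum_tE_t$. By Lemma 6 and Proposition 14(a), it holds after at most $m+6\omega+1+2j=O((k/\log k)^2)$ iterations. ∎

# 6 Arbitrary polytopes and the threshold

**18. Theorem** *Let $n$ be large and $\varepsilon=2^k\eta_n$.*

*(a) If $k<-1-\frac12\log n$, then $R(n,\varepsilon)\le1$.*

*(b) If $k\ge\log^3n$, then $R(n,\varepsilon)=O((k/\log k)^2)$.*

*(c) If $n^{0.53}\le k\le n\log n$, then $R(n,\varepsilon)=\Theta((k/\log n)^2)$.*

**Proof:** Part (a) is Proposition 9.

For (b), let $P\subseteq[0,1]^n$ be any polytope with $P_I\ne\emptyset$ and $d(P)\le\varepsilon$. Approximate $P$ closely from outside by a rational polytope, and intersect with the cube. This gives a rational $P^*\supseteq P$ with the same 0/1 points and $d(P^*)\le2\varepsilon$. By monotonicity $\operatorname{rk}(P)\le\operatorname{rk}(P^*)$, and Theorem 17 applies with $k+1$ in place of $k$.

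Part (c) follows from (b) and Theorem 13, because $\log k=\Theta(\log n)$ in this range. ∎

**19. Corollary** *For fixed $\rho,\beta,\alpha$ the following hold as $n\to\infty$, with constants depending on the fixed parameter.*

*(a) $R(n,(\rho/\sqrt n)^n)$ is at most $1$ if $0<\rho<2$, and is $\Theta(n^2/\log^2n)$ if $\rho>2$.*

*(b) $R(n,n^{-\beta n})$ is at most $1$ if $\beta\ge\frac12$, and is $\Theta(n^2)$ if $0\le\beta<\frac12$.*

*(c) If $0<\alpha\le1$, then $R(n,2^{n^\alpha}\eta_n)=O(n^{2\alpha}/\log^2n)$, and this order is attained for infinitely many $n$.*

**Proof:** For (a) and (b), apply Theorem 18 with $k=n\log(\rho/2)$ and $k=(\frac12-\beta)n\log n-n$, respectively. The upper bound in (c) is Theorem 18(b). For the lower bound, take a sufficiently large prime $p$ and put $n=p+\lceil p^\alpha/(3\log p)\rceil$. Then (6) holds for $k=n^\alpha$, and Theorem 13 applies. ∎

We have not determined the order of $R(n,2^k\eta_n)$ in every dimension for $-1-\frac12\log n\le k<n^{0.53}$. In this range the question is tied to Hadamard's maximal determinant problem. Indeed, if $R(n,2^k\eta_n)\ge2$, then some spanned inequality has $\|c\|\ge2^{-k}/\eta_n$. By Cramer's rule, some 0/1 matrix of order $n-1$ then has a determinant within a factor $2^kn^{O(1)}$ of Hadamard's bound.
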